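# A SHARP STEPSIZE THRESHOLD FOR THE LINEARIZED PROXIMAL ALGORITHM WITH ONE SEMISMOOTH NEWTON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems of smooth inequalities $F(x)\le0$, Hu, Li and Yang proposed a linearized proximal algorithm that treats each subproblem by one warm-started semismooth Newton step. They observed linear convergence and left its proof open. We determine the exact worst-case range of constant stepsizes $v$ in which it holds. Let $\bar x$ be a solution with active set $I$, and let $\tau=v\|F_I'(\bar x)\|^2$. If $\tau\le2$, a local error bound implies local R-linear convergence. For every $\tau>2$, there are four convex quadratic inequalities in $\mathbb R^3$, satisfying the Robinson constraint qualification, on which the error is of order $k^{-1/2}$ for an open set of initial data accumulating at the solution. With nonconvex $C^\infty$ data, the residual can stay bounded away from zero. For large $v$, both failures also occur with any fixed number of Newton steps. Under the constant rank condition, on the other hand, one Newton step gives local R-linear convergence for every $v$.

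**Key words.** Linearized proximal algorithm, semismooth Newton method, feasibility problem, Robinson constraint qualification, error bound, counterexample

**AMS subject classifications.** Primary, 65K05, 49M15; Secondary, 90C30

## 1. Introduction

This paper concerns the feasibility problem

$$\text{find } x\in X^*:=\{x\in\mathbb R^n: F(x)\le0\},\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. It can be treated by minimizing the convex composite function $\frac12\|F(x)_+\|^2$, where $y_+$ is the componentwise positive part of $y$. At a point $x$, the linearized proximal algorithm (LPA) with stepsize $v>0$ takes as its step the solution $d$ of

$$H_x(d):=F'(x)^\top(F(x)+F'(x)d)_++d/v=0.\tag{1.2}$$

The LPA descends from the Gauss-Newton method of Burke and Ferris [5] and the proximal method of Lewis and Wright [13]. Hu, Li and Yang [10, Theorem 4.3] proved that it converges locally linearly for (1.1) under three assumptions:

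- (A1) $F'$ is locally Lipschitz, and the Robinson constraint qualification holds at a solution $\bar x$;
- (A2) $v>32\bar\beta^2$, where $\bar\beta:=\sup_{\|y\|\le1}\inf\{\|d\|:F'(\bar x)d\le y\}$;
- (A3) equation (1.2) is solved to an accuracy given by a power of the previous step length.

They noticed that one semismooth Newton step [14] usually meets (A3), and they therefore proposed taking exactly one step, with no accuracy test [10, Algorithm 4.3]. To state this method, let $\Pi(y)$ be the diagonal matrix whose $i$th entry is $1$ if $y_i>0$ and $0$ otherwise. The Newton step for (1.2) from $d$ leads to

$$D_P(x):=-\big(v^{-1}I_n+F'(x)^\top PF'(x)\big)^{-1}F'(x)^\top PF(x),\qquad P=\Pi(F(x)+F'(x)d).$$

**Algorithm 1.1** (LPA-SN($N$)). Fix $v>0$, an integer $N\ge1$ and initial data $(x_0,d_{-1})$. At iteration $k$, put $d^{(0)}=d_{k-1}$ and compute

$$P^{(j)}=\Pi\big(F(x_k)+F'(x_k)d^{(j-1)}\big),\qquad d^{(j)}=D_{P^{(j)}}(x_k),\qquad j=1,\dots,N.$$

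Then put $P_k=P^{(N)}$, $d_k=d^{(N)}$ and $x_{k+1}=x_k+d_k$.

The method of [10] is the case $N=1$, called LPA-SN. It was the fastest method tested there on the full sensor network localization model, and the experiments favored large stepsizes. Its linear convergence is left unproved in [10, Remark 4.1(b)].

To our knowledge, later work does not settle this question. Drusvyatskiy and Lewis [6] obtained linear convergence of the prox-linear method from an error bound, and Hu et al. [9] obtained superlinear convergence with adaptive stepsizes. Both analyses need subproblem solutions that are exact or of controlled accuracy. Regularized Newton methods such as [1] use acceptance tests. For the undamped Newton method on a fixed piecewise linear equation, sufficient norm conditions for convergence are known [7], and cycles were found by Ben Gharbia and Gilbert [4] and by Armijo, Bello-Cruz and Haeser [2]. Those cycles obstruct global convergence only. Here the equation changes at each iteration, and the issue is local convergence.

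In the present paper we prove the following results. We write $I$ for the active set at $\bar x$ and put $\tau:=v\|F_I'(\bar x)\|^2$.

1. LPA-SN converges locally linearly if a local error bound holds and $\tau\le2$. Under the constant rank condition it does so for every $v$ (Theorem 3.3).
2. For each $\tau>2$, there are convex quadratic systems satisfying (A1) on which it converges sublinearly. There are also $C^\infty$ systems satisfying (A1) on which it is not locally convergent. These examples can be chosen to satisfy (A2) when $\tau$ is large (Theorem 4.3 and Remark 4.1).
3. For each $N$, there are systems satisfying (A1) on which LPA-SN($N$) fails in the same ways for all large $v$ (Theorem 4.5).

Thus (A3) cannot be replaced in [10, Theorem 4.3] by any fixed number of Newton steps. The constant $2$ is also the classical stepsize limit of the gradient method for $\frac12\|(Ax+b)_+\|^2$. In the worst case, the linear solve in LPA-SN adds only the endpoint to that range.

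Section 2 fixes the notation. Section 3 proves the convergence results, and section 4 constructs the counterexamples.

## 2. Notation and Preliminary Results

Norms are Euclidean for vectors and spectral for matrices. For $J\subseteq\{1,\dots,m\}$, $F_J$ collects the components indexed by $J$. For $\bar x\in X^*$, we put $I:=\{i:F_i(\bar x)=0\}$. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants.

We say that the algorithm *converges locally linearly at* $\bar x$ if, for all $(x_0,d_{-1})$ near $(\bar x,0)$, the sequence $\{x_k\}$ converges R-linearly to a point of $X^*$.

**Definition 2.1.** *At $\bar x\in X^*$, system (1.1) satisfies*

(a) *the Robinson constraint qualification if $F(\bar x)+F'(\bar x)d<0$ for some $d$;*

(b) *a local error bound if $\operatorname{dist}(x,X^*)\le\kappa\|F(x)_+\|$ for some $\kappa$ and all $x$ near $\bar x$;*

(c) *the constant rank condition [11] if $F_J'$ has constant rank near $\bar x$ for each $J\subseteq I$.*

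Robinson [15] proved that (a) implies (b). Hoffman [8] proved that, if $F$ is affine and $X^*\neq\emptyset$, the inequality in (b) holds on all of $\mathbb R^n$ for some $\kappa$.

By the definition of $D_P$,

$$d=D_P(x)\iff d=-vF'(x)^\top\lambda\ \text{ with }\ \lambda=P(F(x)+F'(x)d).\tag{2.1}$$

Limits of rescaled runs of LPA-SN are runs on an affine system, except that ties in the sign test may be broken either way. This suggests the next definition.

**Definition 2.2.** *Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. For a sequence $\{x_k\}_{k\ge-1}$, put*

$$d_k=x_{k+1}-x_k,\qquad y_k=Ax_k+b,\qquad u_k=Ad_k.$$

*The sequence is a trajectory of $(A,b)$ if there are diagonal $0$–$1$ matrices $P_k$ such that, for all $k\ge0$,*

$$P_k(y_k+u_{k-1})=(y_k+u_{k-1})_+\quad\text{and}\quad d_k=-vA^\top\lambda_k,\ \text{ where }\lambda_k:=P_ky_{k+1}.$$

**Lemma 2.3.** *Along a trajectory, for any $x^*\in\mathbb R^n$ and $y^*=Ax^*+b$,*

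$$\|\lambda_k-(y_k)_+\|\le\|u_k\|+2\|u_{k-1}\|,\tag{2.2}$$

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\|d_k\|^2-2v\|\lambda_k\|^2+2v\langle\lambda_k,y^*\rangle.\tag{2.3}$$

*Proof.* We have $\lambda_k=(y_k+u_{k-1})_++P_k(u_k-u_{k-1})$, which gives (2.2). For (2.3), expand $\|(x_{k+1}-x^*)-d_k\|^2$ and use $\langle d_k,x_{k+1}-x^*\rangle=-v\langle\lambda_k,y_{k+1}-y^*\rangle$ and $\langle\lambda_k,y_{k+1}\rangle=\|\lambda_k\|^2$. □

If $\lambda_k\ge0$, then (2.3) gives the Fejér monotonicity familiar from projection methods [3]. The difficulty is that a wrong sign prediction can make components of $\lambda_k$ negative.

## 3. Convergence Analysis of LPA-SN

In this section $N=1$. We build a Lyapunov function from one storage function per constraint. The general idea comes from dissipativity theory [16] and the control-theoretic analysis of optimization methods [12]. Our storage function is piecewise quadratic and depends on the last two sign predictions.

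### 3.1. A scalar inequality

Say that $j\in\{0,1\}$ *matches* $z\in\mathbb R$ if $jz=z_+$. Below, $y$ is the value of one constraint, and $p$ and $u$ are its previous and next increments. The indices $i,j,l$ are its previous, current and next predictions. Define

$$\varphi_{00}(y,p)=\varphi_{01}(y,p)=7(y-p)_+^2+2p^2+3p_+^2,\qquad \varphi_{11}(y,p)=\tfrac92p^2,$$

$$\varphi_{10}(y,p)=\begin{cases}2p^2-8py,&y\ge0,\\ 2p^2+4y(y+p),&y\le0.\end{cases}$$

**Lemma 3.1.** *Let $y,p,u\in\mathbb R$ and $i,j,l\in\{0,1\}$. Suppose that $j$ matches $y+p$ and $l$ matches $y+2u$. Then*

$$\sigma:=\varphi_{ij}(y,p)-\varphi_{jl}(y+u,u)+7u^2-6up+j(11u^2-2up)+(j-i)(10uy-2py-y^2)\ge0.$$

*Moreover,*

(a) $5\sigma\ge u^2$ *if $j=0$, $y\le0$ and $u\ge0$;*

(b) $5\sigma\ge p^2$ *if $(i,j)=(1,0)$ and $y\le0$;*

(c) $5\sigma\ge(4u+p)^2$ *if $(i,j)=(1,1)$ and $y+u\le0$.*

*Proof. Case 1: $(i,j)=(0,0)$.* Since $y+p\le0$, we have $(y-p)_+\ge y_+$. Hence

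$$\sigma\ge2p^2+3p_+^2-6up+5u^2-3u_+^2.$$

If $u\le0$, the right side is at least $2p^2-6up+5u^2\ge0$. If $u\ge0\ge p$, it is at least $2u^2$. If $u,p\ge0$, it equals $\frac15(5p-3u)^2+\frac15u^2$.

*Case 2: $(i,j)=(1,0)$.* First let $y\le0$. Then $z:=5y+3p=2y+3(y+p)\le0$, and

$$\sigma=\tfrac15p^2+\tfrac15z^2-2uz+5u^2-3u_+^2.$$

This equals $\frac15p^2+\frac15(z-5u)^2$ if $u\le0$, and is at least $\frac15p^2+2u^2$ if $u\ge0$. Together with Case 1, this proves (a) and (b).

Next let $y\ge0$, and put $r:=-(y+p)\ge0$. Then

$$\sigma=2y^2+10yr+2r^2-4uy+6ur+5u^2-3u_+^2.$$

This is at least $2(y-u)^2$ if $u\ge0$, and at least $2r^2+6ur+5u^2\ge0$ if $u\le0$.

*Case 3: $(i,j)=(1,1)$.* Here $\sigma=18u^2-8up+\frac92p^2-\varphi_{1l}(y+u,u)$.

If $l=1$, then $\sigma-\frac15(4u+p)^2=\frac1{10}(103u^2-96up+43p^2)\ge0$.

If $l=0$ and $y+u\ge0$, then $0\le y+u\le-u$. So $\varphi_{10}(y+u,u)\le10u^2$ and $\sigma\ge8u^2-8up+\frac92p^2\ge0$.

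If $l=0$ and $y+u\le0$, then $u-p\le y+u\le0$ and $2u-p\le y+2u\le0$. Therefore

$$\sigma\ge16u^2-8up+\tfrac92p^2-4(u-p)(2u-p)=\tfrac12(4u+p)^2.$$

This completes the proof of (c).

*Case 4: $(i,j)=(0,1)$.* With $G:=\varphi_{01}(y,p)-y^2-2py$, we have

$$\sigma=G+18u^2+2u(5y-4p)-\varphi_{1l}(y+u,u).$$

The half-plane $y+p\ge0$ is the union of three sectors:

| Sector | $G$ | $27G-2(5y-4p)^2$ |
|---|---|---|
| $S_1$: $-p\le y\le p$ | $5p^2-2py-y^2$ | $(p+y)(103p-77y)$ |
| $S_2$: $0\le p\le y$ | $6y^2-16py+12p^2$ | $112y^2-352py+292p^2$ |
| $S_3$: $-y\le p\le0$ | $6y^2-16py+9p^2$ | $112y^2-352py+211p^2$ |

Each entry of the last column is nonnegative on its sector. For $S_2$ this follows from $176^2<112\cdot292$.

If $l=1$, minimizing over $u\in\mathbb R$ gives $\sigma\ge G-\frac2{27}(5y-4p)^2\ge0$.

If $l=0$ and $y+u\ge0$, then $y\ge0$, $-y\le u\le-y/2$, and

$$\sigma=G+24u^2+18uy-8up.$$

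For $p\ge0$ this is nonincreasing in $u\le-y/2$, so $\sigma\ge G-3y^2+4py$. This bound equals $5p^2+2py-4y^2\ge0$ on $S_1$ and $3(y-2p)^2$ on $S_2$. On $S_3$,

$$\sigma=(6y^2+18uy+24u^2)-8p(2y+u)+9p^2\ge0.$$

If $l=0$ and $y+u\le0$, then

$$\sigma=G-4y^2+8u^2-2u(y+4p).$$

For $y\le0$ we are in $S_1$, and minimizing over $u$ gives $\sigma\ge5p^2-2py-5y^2-\frac18(y+4p)^2$. This bound is concave in $y\in[-p,0]$, with endpoint values $\frac78p^2$ and $3p^2$. For $y,p\ge0$, the inequality $u\le-y$ gives $\sigma\ge G+6y^2+8py\ge0$. On $S_3$ we have $G-4y^2\ge9p^2$ and $uy\le0$, so $\sigma\ge9p^2-8up+8u^2\ge0$. □

### 3.2. Affine systems

**Proposition 3.2.** *Suppose that either*

(i) *the system $Ax+b\le0$ is feasible and $v\|A\|^2\le2$, or*

(ii) $b\in\operatorname{im}A$.

*Then every trajectory of $(A,b)$ satisfies $\liminf_k\big(\|(y_k)_+\|+\|d_{k-1}\|\big)=0$.*

*Proof.* Replacing $(A,b)$ by $\sqrt v(A,b)$, we may assume $v=1$. By (2.2), it suffices to prove

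$$\frac1K\sum_{k=0}^{K-1}\big(\|d_k\|^2+\|\lambda_k\|^2\big)\to0.\tag{3.1}$$

In case (ii), this follows by summing (2.3) with $y^*=0$. Assume (i).

*Step 1: a Lyapunov function.* Put $\psi_{ij}(y,p):=\varphi_{ij}(y,p)+i(y^2+2py)$. In the setting of Lemma 3.1, expansion gives

$$\psi_{jl}(y+u,u)-\psi_{ij}(y,p)+\sigma=7u^2-6up+(14u-2p)\,j(y+u)-10u\,iy.\tag{3.2}$$

Whenever $j$ matches $y+p$, we also have

$$\psi_{ij}(y,p)\ge\tfrac15(p^2+y_+^2).\tag{3.3}$$

For $i=0$, this follows from $y_+\le(y-p)_++|p|$. For $i=1$, note that $\psi_{11}=(y+p)^2+\frac72p^2$, that $\psi_{10}=y^2-6py+2p^2$ with $p\le0$ if $y\ge0$, and that $\psi_{10}=\frac15(5y+3p)^2+\frac15p^2$ if $y\le0$.

For $k\ge1$, apply (3.2) to each component, taking $(y,p,u)$ from $(y_k,u_{k-1},u_k)$ and $(i,j,l)$ from the diagonals of $(P_{k-1},P_k,P_{k+1})$. Let $\Psi_k$ and $s_k$ be the sums of $\psi_{ij}(y,p)$ and of $\sigma$ over the components. Put $Q:=2I_n-A^\top A\succeq0$. Since $A^\top\lambda_k=-d_k$,

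$$\begin{aligned}\Psi_{k+1}-\Psi_k+s_k&=7\|u_k\|^2-6\langle u_k,u_{k-1}\rangle+\langle14u_k-2u_{k-1},\lambda_k\rangle-10\langle u_k,\lambda_{k-1}\rangle\\&=-7\langle d_k,Qd_k\rangle+6\langle d_k,Qd_{k-1}\rangle.\end{aligned}$$

Hence $V_k:=\Psi_k+3\langle d_{k-1},Qd_{k-1}\rangle\ge0$ satisfies

$$V_{k+1}-V_k+s_k=-\langle d_k,Qd_k\rangle-3\langle d_k-d_{k-1},Q(d_k-d_{k-1})\rangle\le0.$$

By Lemma 3.1, $s_k\ge0$. Thus $s_k\to0$, and (3.3) shows that $\{u_k\}$ and $\{(y_k)_+\}$ are bounded.

*Step 2: the negative part of $\lambda_k$ tends to zero.* Let $k\ge2$ and $\delta_k:=(5\max\{s_{k-1},s_k,s_{k+1}\})^{1/2}$. We show that every component of $\lambda_k$ is at least $-6\delta_k$. Fix a component, omit its index, and suppose that $\lambda_k<0$. Then $P_k=1$ and $\lambda_k=y_k+u_k=y_{k+1}<0$.

If $u_k<0$, then $P_{k+1}=0$, and Lemma 3.1(b) applies at step $k+1$. So $u_k\ge-\delta_k$ in any case, which settles the claim when $y_k\ge0$.

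If $y_k<0$, then $u_{k-1}\ge-y_k>0$ and $y_{k-1}<0$. When $P_{k-1}=0$, Lemma 3.1(a) at step $k-1$ gives $u_{k-1}\le\delta_k$. When $P_{k-1}=1$, Lemma 3.1(c) at step $k$ gives $u_{k-1}\le\delta_k-4u_k\le5\delta_k$. In both cases $\lambda_k\ge u_k-u_{k-1}\ge-6\delta_k$.

*Step 3: conclusion.* Let $x_k^*$ be the feasible point nearest to $x_k$, and put $\rho_k=\|x_k-x_k^*\|$ and $y_k^*=Ax_k^*+b\le0$. By Hoffman's bound, $\{\rho_k\}$ and $\{y_k^*-y_k\}$ are bounded. On the components selected by $P_k$ we have $y_k\ge-u_{k-1}$, so $\{P_ky_k^*\}$ is bounded. By Step 2, $\langle\lambda_k,y_k^*\rangle\le C\delta_k$ for some constant $C$. Now (2.3) yields

$$\|d_k\|^2+2\|\lambda_k\|^2\le\rho_k^2-\rho_{k+1}^2+2C\delta_k.$$

Since $\delta_k\to0$, averaging gives (3.1). □

### 3.3. Nonlinear systems

A rescaling argument turns Proposition 3.2 into a rate.

**Theorem 3.3.** *Let $F$ be continuously differentiable, $\bar x\in X^*$ and $v>0$. Suppose that either*

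(i) *a local error bound holds at $\bar x$ and $v\|F_I'(\bar x)\|^2\le2$, or*

(ii) *the constant rank condition holds at $\bar x$.*

*Then LPA-SN converges locally linearly at $\bar x$.*

*Proof.* Put $e_k:=\|F(x_k)_+\|+\|d_{k-1}\|$. The choice of $P_k$ gives

$$\|P_kF(x_k)\|\le\|F(x_k)_+\|+\|F'(x_k)d_{k-1}\|.$$

Also $\|d_k\|\le v\|F'(x_k)\|\,\|P_kF(x_k)\|$. Hence there is $M\ge1$ such that

$$e_{k+1}\le Me_k\quad\text{whenever $\|x_k-\bar x\|$ and $e_k$ are small enough.}\tag{3.4}$$

We claim that there are $K\in\mathbb N$ and $\delta>0$ such that every run satisfies

$$\|x_0-\bar x\|\le\delta,\ \ e_0\le\delta\quad\Longrightarrow\quad\min_{1\le k\le K}e_k\le e_0/2.\tag{3.5}$$

Otherwise there are runs $\{x_k^\nu\}$, $\nu\in\mathbb N$, with $x_0^\nu\to\bar x$, $\epsilon_\nu:=e_0^\nu\to0$, and $e_k^\nu>\epsilon_\nu/2$ for $1\le k\le\nu$. By (3.4), for each fixed $k$ and all large $\nu$ we have $\epsilon_\nu>0$ and $e_k^\nu\le M^k\epsilon_\nu$. Along a diagonal subsequence, each $P_k^\nu$ is eventually constant in $\nu$, and

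$$d_k^\nu/\epsilon_\nu\to\hat d_k\quad(k\ge-1),\qquad F(x_0^\nu)/\epsilon_\nu\to b\in[-\infty,1]^m.$$

Let $J:=\{i:b_i>-\infty\}\subseteq I$ and $A:=F_J'(\bar x)$. Define $\hat x_k$ by $\hat x_0=0$ and $\hat x_{k+1}-\hat x_k=\hat d_k$. Since $F'$ is continuous, for each fixed $k\ge0$,

$$F_J(x_k^\nu)/\epsilon_\nu\to A\hat x_k+b_J,\qquad F_i(x_k^\nu)/\epsilon_\nu\to-\infty\quad(i\notin J).$$

So $P_k^\nu$ eventually selects no index outside $J$. Passing to the limit in (2.1) and in the sign test shows that $\{\hat x_k\}$ is a trajectory of $(A,b_J)$. It satisfies

$$\|(A\hat x_k+b_J)_+\|+\|\hat d_{k-1}\|\ge\tfrac12\quad\text{for all }k\ge1.\tag{3.6}$$

In particular, $J\ne\emptyset$.

In case (i), there are $w^\nu$ with $\|w^\nu\|\le\kappa$ and $F(x_0^\nu+\epsilon_\nu w^\nu)\le0$. Any cluster point $w$ satisfies $Aw+b_J\le0$. Moreover, $v\|A\|^2\le2$.

In case (ii), the constant rank theorem shows that $F_J$ maps a neighborhood of $\bar x$ into a $C^1$ submanifold whose tangent space at $F_J(\bar x)=0$ is $\operatorname{im}A$. Hence $b_J=\lim F_J(x_0^\nu)/\epsilon_\nu\in\operatorname{im}A$.

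In both cases (3.6) contradicts Proposition 3.2. This proves (3.5).

Decrease $\delta$ so that (3.4) applies during the first $K$ steps of every run in (3.5). Suppose that $\|x_0-\bar x\|+2KM^Ke_0\le\delta$. Applying (3.5) repeatedly, we obtain indices $0=k_0<k_1<\cdots$ with gaps at most $K$ and $e_{k_j}\le2^{-j}e_0$. Its hypothesis persists because the path from $x_{k_j}$ to $x_{k_{j+1}}$ has length at most $KM^K2^{-j}e_0$. Consequently

$$e_k\le2M^K2^{-k/K}e_0\quad\text{for all }k.$$

Thus $\{x_k\}$ converges R-linearly, and its limit is feasible. □

**Remark 3.1.**

(a) If $F(x)=Ax+b$, $X^*\neq\emptyset$ and $v\|A\|^2\le2$, then convergence is R-linear from all initial data. Indeed, (3.4) and the error bound are then global and the rescaling is exact, so the proof needs no smallness assumption.

(b) The sensor network model of [10] writes each distance equation as a pair $g\le0$, $-g\le0$. It therefore violates the Robinson constraint qualification. For fixed anchors and edges, however, its Jacobian is polynomial in $x$ and independent of the measured distances. Outside a proper algebraic subset, every $F_J'$ has its maximal rank. Theorem 3.3(ii) thus gives local linear convergence, for every $v$, at almost every configuration of the sensors. This agrees with the experiments in [10].

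## 4. Counterexamples and Sharpness of the Threshold

An affine system satisfies the constant rank condition, so its cycles cannot prevent local convergence. We add one variable $t$ that carries shrinking copies of a cycle down to a solution.

### 4.1. Lifting a cycle

Given $A\in\mathbb R^{m\times(n-1)}$ and $b\in\mathbb R^m$ with $b\ge0$, consider

$$F(x)=A\xi+\omega(t)b,\qquad x=(\xi,t),\qquad\bar x=0.\tag{4.1}$$

Here $\omega$ is one of the $C^\infty$ functions

$$\omega_r(t)=t^{2r}\ \ (r=1,2,\dots),\qquad\omega_\infty(t)=e^{-1/|t|}\big(2+\sin t^{-2}\big),\ \ \omega_\infty(0)=0.$$

All constraints are active at $0$, and $F'(0)=[A,\,0]$. For $\omega=\omega_r$ the components of $F$ are convex polynomials, of degree at most two when $r=1$.

**Definition 4.1.** *Let $b\ge0$. A periodic run $\{\xi_k^*\}_{k\in\mathbb Z}$ of LPA-SN($N$) on the system $A\xi+b\le0$ is a regular cycle if, at each iteration $k$,*

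(a) *none of the $N$ vectors to which $\Pi$ is applied has a zero component;*

(b) *$P_kA$ has full column rank;*

(c) $\langle b,\lambda_k\rangle>0$, *where* $\lambda_k=P_k(A\xi_{k+1}^*+b)$.

Since $b\ge0$, condition (c) implies that every point of the cycle is infeasible.

**Lemma 4.2.** *Suppose that $(A,b)$ has a regular cycle for given $N$ and $v$. Then LPA-SN($N$) with stepsize $v$, applied to (4.1), has the following properties.*

(F1) *If $\omega=\omega_r$ with $r<\infty$, there is an open set of initial data, with $(0,0)$ in its closure, on which*

$$\|x_k\|\asymp k^{-1/(4r-2)}\quad\text{and}\quad\|F(x_k)_+\|\asymp k^{-r/(2r-1)}.$$

(F2) *If $\omega=\omega_\infty$, every neighborhood of $(0,0)$ contains a nonempty open set of initial data on which $\inf_k\|F(x_k)_+\|>0$.*

*Proof.* For $t_k>0$, introduce the scaled variables

$$\eta_k=\xi_k/\omega(t_k),\qquad\pi_k=d_{k-1}/\omega(t_k),\qquad\theta_k=\omega'(t_k),$$

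and put $\pi_k^*=(\xi_k^*-\xi_{k-1}^*,0)$. Then $F(x_k)=\omega(t_k)(A\eta_k+b)$ and $F'(x_k)=[A,\,\theta_kb]$.

For fixed sign patterns, the test vectors and Newton directions at iteration $k$, divided by $\omega(t_k)$, are smooth functions of $(\eta_k,\pi_k,\theta_k)$. At $(\xi_k^*,\pi_k^*,0)$ they are those of the cycle, with a zero $t$-component appended to the directions. By Definition 4.1(a), (c) and periodicity, there are therefore $\rho,c,C>0$ with the following property. If $|\theta_k|\le\rho$ and

$$\|\eta_k-\xi_k^*\|<\rho,\qquad\|\pi_k-\pi_k^*\|<3\rho,\tag{4.2}$$

then all $N$ sign patterns agree with those of the cycle, and (2.1) gives

$$t_k-t_{k+1}=\gamma_k\,\omega(t_k)\omega'(t_k)\ \text{ with }\ c\le\gamma_k\le C,\qquad c\le\frac{\|F(x_k)_+\|}{\omega(t_k)}\le C,\tag{4.3}$$

$$\frac{\xi_{k+1}}{\omega(t_k)}=T_k(\eta_k)+O(|\theta_k|),\qquad T_k(\eta):=(I_{n-1}+vA^\top P_kA)^{-1}(\eta-vA^\top P_kb).\tag{4.4}$$

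Here and below, the $O$-constants are independent of $k$. We have $T_k(\xi_k^*)=\xi_{k+1}^*$. By Definition 4.1(b), the maps $T_k$ are contractions with a common constant $\vartheta<1$.

Let $L$ bound $|\omega''|$ on $[0,1]$, and let $\delta\in(0,1)$ be small, so that $|\omega'|\le L\delta\le\rho$ on $[0,\delta]$. Take any interval $(\alpha,\beta)\subseteq(0,\delta)$ with $\omega'(\alpha)=0$ and $\omega'>0$ on $(\alpha,\beta)$. We show that the condition $t_k\in(\alpha,\beta)$, together with (4.2), passes from $k$ to $k+1$.

For small $\delta$, (4.3) gives

$$0<t_k-t_{k+1}\le CL\,\omega(t_k)(t_k-\alpha)<t_k-\alpha.$$

So $t_{k+1}\in(\alpha,t_k)$, and the mean value theorem gives $\omega(t_{k+1})/\omega(t_k)=1+O(\delta^2)$. By (4.3) and (4.4),

$$\eta_{k+1}=T_k(\eta_k)+O(\delta),\qquad\pi_{k+1}=(T_k(\eta_k)-\eta_k,\,0)+O(\delta).$$

The two errors in (4.2) at index $k+1$ are thus at most $\vartheta\rho+O(\delta)$ and $2\rho+O(\delta)$. This closes the induction when $\delta$ is small enough.

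Let $U$ be the set of initial data with $t_0\in(\alpha,\beta)$ that satisfy (4.2) for $k=0$. It is open, it contains data with any prescribed $t_0\in(\alpha,\beta)$, and $\|\xi_0\|+\|d_{-1}\|=O(\omega(t_0))$ on it. For data in $U$, (4.3) holds for all $k$, and hence $t_k\downarrow\alpha$.

For $\omega=\omega_r$, take $(\alpha,\beta)=(0,\delta)$. Then $t_k-t_{k+1}\asymp t_k^{4r-1}$, so $t_{k+1}/t_k\to1$ and $t_{k+1}^{2-4r}-t_k^{2-4r}\asymp1$. It follows that $t_k\asymp k^{-1/(4r-2)}$. Together with $\|\xi_k\|=O(t_k^{2r})$ and (4.3), this proves (F1).

For $\omega=\omega_\infty$ and $t>0$,

$$\omega'(t)=e^{-1/t}t^{-3}\big(t(2+\sin t^{-2})-2\cos t^{-2}\big).$$

This takes both signs arbitrarily close to $0$. So we may choose $\alpha>0$ with $\beta$ arbitrarily small. Then $\|F(x_k)_+\|\ge c\,\omega(\alpha)>0$ for all $k$, which proves (F2). □

### 4.2. One Newton step

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$, and define $F:\mathbb R^3\to\mathbb R^4$ by*

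$$F(s,w,t)=\big(s+\varepsilon^2w+\omega(t),\ \ -s+\varepsilon^2w+\omega(t),\ \ \varepsilon(s+w),\ \ \varepsilon(-s+w)\big).\tag{4.5}$$

*The Robinson constraint qualification holds at $0$, and $\|F'(0)\|^2=2(1+\varepsilon^2)$. For every $v>1/(1-\varepsilon^2)$, LPA-SN has properties (F1) and (F2).*

*Proof.* The map has the form (4.1) with $\xi=(s,w)$ and $b=(1,1,0,0)$. The first two assertions follow from $F'(0)(0,-1,0)<0$ and $A^\top A=2(1+\varepsilon^2)\operatorname{diag}(1,\varepsilon^2)$. Put

$$\mu:=\frac2{v(1-\varepsilon^2)}\in(0,2),\qquad a:=\frac1{1-\varepsilon^2+\mu(1+\varepsilon^2)},\qquad\xi_k^*:=a\big((-1)^k,\,1-\mu\big).$$

At a point $\xi=a(z,1-\mu)$ we have

$$A\xi+b=a\big(z+1+\mu,\ \ -z+1+\mu,\ \ \varepsilon(z+1-\mu),\ \ \varepsilon(-z+1-\mu)\big).$$

Let $k$ be even. The sign test is made at $2\xi_k^*-\xi_{k-1}^*$, where $z=3$. The test vector is

$$a\big(4+\mu,\ \mu-2,\ \varepsilon(4-\mu),\ -\varepsilon(2+\mu)\big).$$

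It has no zero component, and $P_k=\operatorname{diag}(1,0,1,0)$. Taking $z=-1$ gives

$$\lambda_k=a\mu(1,0,-\varepsilon,0),\qquad-vA^\top\lambda_k=(-2a,0)=\xi_{k+1}^*-\xi_k^*.$$

By (2.1), the algorithm moves from $\xi_k^*$ to $\xi_{k+1}^*$. The selected rows $(1,\varepsilon^2)$ and $(\varepsilon,\varepsilon)$ are independent, and $\langle b,\lambda_k\rangle=a\mu>0$. Odd $k$ follows from the symmetry $s\mapsto-s$. Thus the cycle is regular, and Lemma 4.2 applies. □

**Corollary 4.4.** *For $\tau>0$, the following are equivalent.*

(i) *LPA-SN converges locally linearly at $\bar x$ whenever $F$ is $C^1$, the Robinson constraint qualification holds at $\bar x\in X^*$, and $v\|F_I'(\bar x)\|^2=\tau$.*

(ii) *The same holds for systems of four convex inequalities of degree at most two in $\mathbb R^3$.*

(iii) $\tau\le2$.

*Proof.* Theorem 3.3(i) shows that (iii) implies (i), and (ii) is a special case of (i). If $\tau>2$, choose $\varepsilon$ with $2(1+\varepsilon^2)/(1-\varepsilon^2)<\tau$ and put $v=\tau/(2+2\varepsilon^2)$. Theorem 4.3 with $\omega(t)=t^2$ shows that (ii) fails. □

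**Remark 4.1.** Take $\varepsilon=\frac12$ in (4.5). Then LPA-SN fails for every $v>\frac43$. Choosing $y=(0,0,-1,0)$ in the definition of $\bar\beta$ gives $\bar\beta\ge\sqrt2$, so this range contains every stepsize allowed by (A2). The form of the constraint qualification used in [10], namely $\operatorname{im}F'(0)+\mathbb R^4_+=\mathbb R^4$, also holds. Hence all hypotheses of [10, Theorem 4.3] on the data and the stepsize are met. The failure is caused solely by dropping the accuracy test (A3).

### 4.3. Any fixed number of Newton steps

The cycle in Theorem 4.3 is produced by the warm start. For general $N$ we use a three-cycle of the Newton iteration itself, as in [2, 4], and design it so that the warm start preserves it.

**Theorem 4.5.** *For each $N\ge1$, there are $A\in\mathbb R^{9\times3}$, $b\ge0$ and $v_0>0$ such that (4.1) satisfies the Robinson constraint qualification at $0$, and LPA-SN($N$) has properties (F1) and (F2) for every $v\ge v_0$.*

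*Proof.* Indices $i,j,l$ are read modulo $3$. Take three triples $h=(h_0,h_1,h_2)$, with weights $c_h$, from the appropriate row:

| | First triple | Second triple | Third triple | Weights |
|---|---|---|---|---|
| $N\equiv0,1$ | $(1,-1,-29)$ | $(6,4,-1)$ | $(3,2,2)$ | $10,1,1$ |
| $N\equiv2$ | $(1,-8,-14)$ | $(40,2,-1)$ | $(3,2,2)$ | $1,1,1$ |

Let $q_0=(0,0)$, $q_1=(1,0)$ and $q_2=(0,1)$. The nine components of $A\xi+b$ are the affine functions $f_{h,l}$ on $\mathbb R^2\times\mathbb R$ determined by

$$f_{h,l}(q_j,w)=h_{j+l}+c_h(w+30).$$

Then $b>0$ and $A(0,0,-1)<0$, so the constraint qualification holds. Put

$$\zeta_j=(q_j,-30),\qquad Y_j=A\zeta_j+b,\qquad R_j=\Pi(Y_{j-1}),\qquad\Lambda_j=R_jY_j.$$

We first show that $A^\top\Lambda_j=0$. Let $\tilde h_l=h_l$ if $h_{l-1}>0$, and $\tilde h_l=0$ otherwise. Then

$$\langle\Lambda_j,Y_{j+i}\rangle=\sum_h\sum_l\tilde h_lh_{l+i}.$$

For $i=0,1,2$, these sums are

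$$1+17+17,\qquad29-10+16,\qquad-1+20+16$$

in the first row, and

$$64+5+17,\qquad112-42+16,\qquad-8+78+16$$

in the second. They all equal $35$ in the first row and $86$ in the second. Moreover, $\sum_hc_h\sum_l\tilde h_l$ equals $-10+3+7=0$ or $-8+1+7=0$. So $A^\top\Lambda_j$ is orthogonal to $\zeta_{j+1}-\zeta_j$, $\zeta_{j+2}-\zeta_j$ and $(0,0,1)$. These vectors span $\mathbb R^3$, and hence

$$A^\top\Lambda_j=0,\qquad\langle b,\Lambda_j\rangle=\langle Y_j,\Lambda_j\rangle>0.\tag{4.6}$$

Each $R_j$ selects the three functions of the triple $(3,2,2)$. They equal $w+32$ plus the barycentric coordinates of the triangle $q_0q_1q_2$, so their gradients are independent. Thus $R_jA$ has full column rank. By (4.6), on the affine system,

$$\Phi_j(\xi):=\xi+D_{R_j}(\xi)=\zeta_j+(I_3+vA^\top R_jA)^{-1}(\xi-\zeta_j).$$

These maps are contractions with constants $O(1/v)$. Consequently there is a unique sequence with $\xi_{k+3}^*=\xi_k^*$ and $\xi_{k+1}^*=\Phi_{(k+1)N}(\xi_k^*)$, and it satisfies $\xi_k^*=\zeta_{kN}+O(1/v)$.

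We check that this is a regular cycle for large $v$. As $v\to\infty$, the first test vector at iteration $k$ tends to $2Y_{kN}-Y_{kN-N}$. Its components are the numbers $2h_l-h_{l-N}$. For $N\equiv0$ they equal $h_l$. In the other cases they are

$$\begin{aligned}N\equiv1:&\quad(31,-3,-57),\quad(13,2,-6),\quad(4,1,2),\\N\equiv2:&\quad(10,-2,-29),\quad(78,5,-42),\quad(4,2,1).\end{aligned}$$

In every case they are nonzero and have the signs of $h_l$. Thus $P^{(1)}=R_{kN+1}$ for large $v$.

If one Newton step uses $R_j$, the next test vector is $A\Phi_j(\xi_k^*)+b=Y_j+O(1/v)$. For large $v$ it has no zero component and selects $R_{j+1}$. The $N$th step therefore uses $R_{(k+1)N}$ and produces $\xi_{k+1}^*$. Finally, $\lambda_k\to\Lambda_{(k+1)N}$ as $v\to\infty$, so Definition 4.1(c) follows from (4.6). Lemma 4.2 completes the proof. □

**Remark 4.2.** We have determined the exact threshold only for $N=1$. The examples with property (F2) are neither convex nor analytic. For convex polynomial data, (F1) shows that there is no rate $O(k^{-\gamma})$ for the iterates with $\gamma>0$ independent of the degree. We do not know whether local convergence itself can fail for such data under the Robinson constraint qualification.
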